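# A short proof of the Painlevé–Kuratowski convergence of approximate solution sets for set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorems of Han, Zhang and Huang on the upper and lower Painlevé–Kuratowski convergence of approximate solution sets in set optimization. As in their work, the spaces are finite dimensional, and the objective mapping is continuous with nonempty compact values at the points of the limit feasible set. Their three alternative hypotheses for lower convergence all force the perturbed feasible sets to lie eventually in one bounded set, and no convergence theory for level sets is then needed. For such feasible sets and a positive limiting tolerance, every feasible sequence tending to a minimal approximate solution eventually consists of minimal approximate solutions. Their well-posedness theorems follow as well, with some hypotheses removed.

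**Keywords** Set optimization problem · Painlevé–Kuratowski convergence · Approximate solution · Extended well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

A basic question in optimization is whether the solutions of perturbed problems approach those of the original problem. For vector optimization, it was studied through set convergence by Huang (2000) and by Lucchetti and Miglierina (2004), among others. For set optimization, Gutiérrez et al. (2016) proved convergence results in the image space. Han and Huang (2017) used level mappings to obtain semicontinuity of solution mappings, and Karuna and Lalitha (2019) studied external and internal stability.

Han, Zhang and Huang (2020), cited below as HZH, treated approximate solutions in finite dimensions when both the feasible set and the tolerance vary. Their objective mapping is continuous with nonempty compact values on the limit feasible set. Their Theorem 3.1 gives upper convergence of the weak solution sets. Their main result, Theorem 3.2, gives lower convergence under any of three sets of boundedness or convexity hypotheses; it is restated in full as Corollary 3.1 below. Its proof establishes a convergence property of approximate level sets and then solves an auxiliary problem on each level set.

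Later work has varied the setting. Han (2022) considered cone-quasiconnected mappings, Ansari et al. (2022) an order defined by the Minkowski difference, and Peng et al. (2024) general ordering sets. Han (2026) constructed a gap function and studied how weak approximate solutions on a compact set depend on the tolerance. We know of no shorter proof of the theorem of HZH than the original one, although we have not examined the stability proofs in these later papers. Our detailed comparison is therefore with the original.

The first aim of this paper is to prove the two theorems of HZH more simply. The simplification comes from three observations.

1. When the limiting tolerance is positive, no solution of the perturbed problem has to be constructed. Any feasible points that approach a minimal approximate solution are eventually solutions themselves.
2. In the case of zero limiting tolerance, HZH assume that the perturbed feasible sets are convex. This alone makes them eventually uniformly bounded, so the quasiconvexity estimates for level sets are unnecessary.
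3. Under strict natural quasiconvexity, one argument on a line segment handles both the weak solutions and the case of zero tolerance.

The second aim is to show that the same facts give the well-posedness theorems of HZH, without the connectedness hypothesis of their Theorem 4.2. Every lemma that we use is proved here. The lemmas are known in some form, and their sources are indicated.

Section 2 contains the notation and four short lemmas. Section 3 proves the convergence theorems, and Section 4 deduces extended well-posedness.

## 2 Preliminaries

Let $X=\mathbb R^m$ and $Y=\mathbb R^l$, and let $B_X$ be the closed unit ball of $X$. Fix a closed convex pointed cone $C\subseteq Y$, a point $e\in\operatorname{int}C$ and a mapping $F:X\to2^Y$. For $x,y\in X$ and any real number $t$, write

$$y\preceq_t x\iff F(x)\subseteq F(y)+C+te,$$

$$y\prec_t x\iff F(x)\subseteq F(y)+\operatorname{int}C+te.$$

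For $t\ge0$ these are the relations $F(y)\le^l_tF(x)$ and $F(y)\ll^l_tF(x)$ of HZH. Since $C+C\subseteq C$ and $C+\operatorname{int}C\subseteq\operatorname{int}C$, the following rules hold, and we use them without comment.

- If $z\preceq_s y\preceq_t x$, then $z\preceq_{s+t}x$. If one of the two given relations is strict, then $z\prec_{s+t}x$.
- If $s<t$, then $y\prec_t x\Rightarrow y\preceq_t x\Rightarrow y\prec_s x$.

In particular, $\preceq_0$ is a preorder. For a nonempty set $D\subseteq X$, the set optimization problem is

$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in D.$$

**Definition 2.1** For $\varepsilon\ge0$ and $S\subseteq X$, the sets of $l$-minimal and weak $l$-minimal approximate solutions on $S$ are

$$E_l(\varepsilon,S)=\{x\in S:\ \text{for all }y\in S,\ y\preceq_\varepsilon x\Rightarrow x\preceq_\varepsilon y\},$$

$$W_l(\varepsilon,S)=\{x\in S:\ \text{for all }y\in S,\ y\prec_\varepsilon x\Rightarrow x\prec_\varepsilon y\}.$$

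The exact solution sets correspond to $\varepsilon=0$.

**Remark 2.1** We have

$$E_l(0,S)\subseteq E_l(\varepsilon,S)\subseteq W_l(\varepsilon,S).\tag{1}$$

Indeed, let $y\in S$. If $x\in E_l(0,S)$ and $y\preceq_\varepsilon x$, then $x\preceq_0y$, and the chain $x\preceq_0y\preceq_\varepsilon x\preceq_0y$ gives $x\preceq_\varepsilon y$. If $x\in E_l(\varepsilon,S)$ and $y\prec_\varepsilon x$, then again $x\preceq_0y$, and the same chain with a strict middle term gives $x\prec_\varepsilon y$.

For sets $A_n\subseteq X$, with $d(x,\emptyset)=+\infty$, put

$$\operatorname{Li}A_n=\{x: d(x,A_n)\to0\},\qquad \operatorname{Ls}A_n=\{x:\liminf_n d(x,A_n)=0\}.$$

Both sets are closed, by the triangle inequality. Painlevé–Kuratowski convergence $A_n\xrightarrow{K}A$ means that $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$. We call $\{A_n\}$ *eventually bounded* if one bounded set contains $A_n$ for all large $n$.

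**Definition 2.2** The mapping $F$ is *upper semicontinuous* (u.s.c.) at $x$ if every open set containing $F(x)$ contains $F(u)$ for all $u\in X$ near $x$. It is *lower semicontinuous* at $x$ if every open set meeting $F(x)$ meets $F(u)$ for all $u\in X$ near $x$. It is *continuous* at $x$ if both conditions hold. It has one of these properties on a set if it has it at every point of that set.

**Definition 2.3** (Han and Huang 2018) Let $D$ be convex. The mapping $F$ is *strictly naturally quasi $C$-convex* on $D$ if, for all distinct $x,y\in D$ and every $z$ in the open segment $(x,y)$, some $\lambda\in[0,1]$ satisfies

$$\lambda F(x)+(1-\lambda)F(y)\subseteq F(z)+\operatorname{int}C.\tag{2}$$

It is *naturally quasi $C$-convex* on $D$ if this holds with $C$ in place of $\operatorname{int}C$, for all $x,y\in D$ and $z\in[x,y]$.

**Lemma 2.1** *Let $F$ be continuous at $x$ and $y$, with $F(x)$ and $F(y)$ nonempty and compact. Let $x_n\to x$, $y_n\to y$ and $t_n\to t$.*

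(i) *If $y_n\preceq_{t_n}x_n$ for all large $n$, then $y\preceq_tx$.*

(ii) *If $y\prec_tx$, then $y_n\prec_{t_n}x_n$ for all large $n$.*

*Proof* We first show that, for each $\eta>0$ and all large $n$,

$$x\preceq_{-\eta}x_n\preceq_{-\eta}x\qquad\text{and}\qquad y\preceq_{-\eta}y_n\preceq_{-\eta}y.\tag{3}$$

Choose an open ball $V$ centred at $0$ with $V+V\subseteq C-\eta e$. Cover $F(x)$ by finitely many balls $a_i+V$ with $a_i\in F(x)$. By continuity, for large $n$ the set $F(x_n)$ lies in the union of these balls and meets each of them. Hence $F(x_n)\subseteq F(x)+V$ and $F(x)\subseteq F(x_n)+V+V$. The same argument applies to $y$, and (3) follows.

(i) For each $\eta>0$ and large $n$ we have $y\preceq_{-\eta}y_n\preceq_{t-\eta}x_n\preceq_{-\eta}x$. Thus $F(x)\subseteq F(y)+C+(t-3\eta)e$. Since $F(y)+C$ is closed, we may let $\eta\to0$.

(ii) The open sets $F(y)+\operatorname{int}C+(t+3\eta)e$ increase as $\eta\downarrow0$, and they cover the compact set $F(x)$. So $y\prec_{t+3\eta}x$ for some $\eta>0$. For large $n$, (3) gives $y_n\prec_{t+\eta}x_n$, and also $t_n<t+\eta$. □

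**Lemma 2.2** *Let $F(x)$ be nonempty and compact. Then $x\prec_0x$ is false. Consequently:*

(i) *if $\varepsilon>0$ and $x\in E_l(\varepsilon,D)$, then no $y\in D$ satisfies $y\preceq_\varepsilon x$;*

(ii) *if $\varepsilon\ge0$ and $x\in W_l(\varepsilon,D)$, then no $y\in D$ satisfies $y\prec_\varepsilon x$.*

*Proof* Since $0\notin\operatorname{int}C$, some linear functional is positive on $\operatorname{int}C$. A point of $F(x)$ minimizing this functional cannot lie in $F(x)+\operatorname{int}C$. This proves the first assertion. A point $y$ as in (i) would give $x\preceq_\varepsilon y\preceq_\varepsilon x$ with $\varepsilon>0$, and one as in (ii) would give $x\prec_\varepsilon y\prec_\varepsilon x$. Either chain implies $x\prec_0x$. □

**Lemma 2.3** *Let $S$ be compact and let $F$ be u.s.c. on $S$. For each $x\in S$ there is $v\in E_l(0,S)$ with $v\preceq_0x$.*

*Proof* For $u\in S$, the set

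$$S_u=\{v\in S:v\preceq_0u\}=\{v\in S: F(v)\cap(a-C)\ne\emptyset\ \text{ for all }a\in F(u)\}$$

contains $u$. It is closed because $F$ is u.s.c. and each $a-C$ is closed. As $u$ runs through a chain in $(S_x,\preceq_0)$, the compact sets $S_u\subseteq S_x$ are nested. They therefore have a common point, which is a lower bound for the chain. By Zorn's lemma, there is $v\in E_l(0,S_x)$. Every $y\in S$ with $y\preceq_0v$ lies in $S_x$, so $v\in E_l(0,S)$. □

**Lemma 2.4** *Let $F$ be strictly naturally quasi $C$-convex on a convex set $D$. If $x,y\in D$ are distinct and $y\preceq_0x$, then $z\prec_0x$ for every $z\in(x,y)$.*

*Proof* Take $\lambda$ as in (2). Any $a\in F(x)$ can be written as $a=b+c$ with $b\in F(y)$ and $c\in C$. Then

$$a=\lambda a+(1-\lambda)b+(1-\lambda)c\in F(z)+\operatorname{int}C.\qquad\square$$

**Remark 2.2** The two limit statements of Lemma 2.1 occur within the proofs of HZH. They also express the continuity of the scalarizing function of Hernández and Rodríguez-Marín (2007), established by Han and Huang (2018). The inclusions (1), Lemma 2.2 and Lemma 2.4 correspond to Remarks 2.3–2.4, Lemma 2.8 and formula (34) of HZH. Lemma 2.3 is the classical compactness argument for minimal elements; see Alonso and Rodríguez-Marín (2005) and Hamel et al. (2015) for versions in set optimization.

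## 3 Painlevé–Kuratowski convergence

Throughout this section, $D\ne\emptyset$, $\varepsilon_n\ge0$ and $\varepsilon_n\to\varepsilon_0$. Our basic hypothesis is the following.

**(H)** $D_n\xrightarrow{K}D$, the mapping $F$ is continuous on $D$, and $F(x)$ is nonempty and compact for every $x\in D$.

The values of $F$ outside $D$ need not be compact. The next fact is standard; see Rockafellar and Wets (2004, Chapter 4).

**Lemma 3.1** *If $D$ is bounded, each $D_n$ is convex and $D_n\xrightarrow{K}D$, then $\{D_n\}$ is eventually bounded.*

*Proof* Let $U$ be an open ball containing $D$. For large $n$, the set $D_n$ meets $U$, because $\emptyset\ne D\subseteq\operatorname{Li}D_n$. It also misses the compact sphere $\partial U$, because $\operatorname{Ls}D_n\subseteq D$. Being connected, $D_n$ lies in $U$. □

**Theorem 3.1** (HZH, Theorem 3.1) *Under* (H), $\operatorname{Ls}W_l(\varepsilon_n,D_n)\subseteq W_l(\varepsilon_0,D)$.

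*Proof* Let $x_n\in W_l(\varepsilon_n,D_n)$ and $x_n\to x$ along a subsequence. Then $x\in D$. Suppose that $y\prec_{\varepsilon_0}x$ for some $y\in D$, and take $y_n\in D_n$ with $y_n\to y$. For large $n$ in the subsequence, Lemma 2.1(ii) gives $y_n\prec_{\varepsilon_n}x_n$, and therefore $x_n\prec_{\varepsilon_n}y_n$. By Lemma 2.1(i), $x\preceq_{\varepsilon_0}y$. Hence $x\prec_0x$, contrary to Lemma 2.2. So no such $y$ exists, and $x\in W_l(\varepsilon_0,D)$. □

**Theorem 3.2** *Assume* (H), *and let $\{D_n\}$ be eventually bounded. If $\varepsilon_0=0$, assume also that each $D_n$ is closed and that $F$ is u.s.c. on $D_n$.*

(i) *If $\varepsilon_0>0$, then $E_l(\varepsilon_0,D)\subseteq\operatorname{Li}E_l(\varepsilon_n,D_n)$.*

(ii) *If $D$ is convex and $F$ is strictly naturally quasi $C$-convex on $D$, then $W_l(\varepsilon_0,D)\subseteq\operatorname{Li}E_l(\varepsilon_n,D_n)$.*

*Proof* Put $L=\operatorname{Li}E_l(\varepsilon_n,D_n)$. Call $x\in D$ *undominated* if no $y\in D\setminus\{x\}$ satisfies $y\preceq_{\varepsilon_0}x$. We claim that every undominated point $x$ lies in $L$. Take $x_n\in D_n$, for large $n$, with $x_n\to x$.

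*Case 1: $\varepsilon_0>0$.* Here $x_n\in E_l(\varepsilon_n,D_n)$ for all large $n$. Otherwise, along a subsequence, there are $v_n\in D_n$ with $v_n\preceq_{\varepsilon_n}x_n$, and by boundedness we may assume $v_n\to v\in D$. Lemma 2.1(i) gives $v\preceq_{\varepsilon_0}x$. Thus $v=x$ and $x\prec_0x$, contrary to Lemma 2.2.

*Case 2: $\varepsilon_0=0$.* For large $n$ the set $D_n$ is compact, so Lemma 2.3 and (1) give $v_n\in E_l(\varepsilon_n,D_n)$ with $v_n\preceq_0x_n$. Every cluster point $v$ of the bounded sequence $\{v_n\}$ lies in $D$ and satisfies $v\preceq_0x$ by Lemma 2.1(i). Thus $v=x$, and so $v_n\to x$.

This proves the claim, and (i) follows from Lemma 2.2(i).

For (ii), let $x\in W_l(\varepsilon_0,D)$. By the claim, we may assume that $y\preceq_{\varepsilon_0}x$ for some $y\in D\setminus\{x\}$. By Lemma 2.4, each $z\in(x,y)$ satisfies $z\prec_0x$. Such a point $z$ is undominated: if $w\in D$ and $w\preceq_{\varepsilon_0}z$, then $w\prec_{\varepsilon_0}x$, contrary to Lemma 2.2(ii). Hence $(x,y)\subseteq L$. Since $L$ is closed, $x\in L$. □

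The main theorem of HZH, with its original hypotheses, is a special case.

**Corollary 3.1** (HZH, Theorem 3.2) *Let $D$ be bounded with $D\subseteq\operatorname{Li}D_n$, and let $F$ be continuous with nonempty compact values on $D$. Let each $D_n$ be closed, with $F$ u.s.c. on $D_n$. Suppose that one of the following holds:*

(a) *$\varepsilon_0>0$, $\operatorname{Ls}D_n\subseteq D$, and $D_n\subseteq D+\delta B_X$ for some $\delta>0$ and all large $n$;*

(b) *$\varepsilon_0>0$, $D$ is closed, and $\sup_{u\in D_n}d(u,D)\to0$;*

(c) *$\varepsilon_0=0$, $\operatorname{Ls}D_n\subseteq D$, the sets $D_n$ and $D$ are convex, and $F$ is naturally quasi $C$-convex on each $D_n$ and strictly naturally quasi $C$-convex on $D$.*

*Then $E_l(\varepsilon_0,D)\subseteq\operatorname{Li}E_l(\varepsilon_n,D_n)$. If in addition $D$ is convex and $F$ is strictly naturally quasi $C$-convex on $D$, then $W_l(\varepsilon_0,D)\subseteq\operatorname{Li}W_l(\varepsilon_n,D_n)$.*

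*Proof* Condition (b) implies (a). Under (a) or (c), hypothesis (H) holds and $\{D_n\}$ is eventually bounded, by Lemma 3.1 in case (c). The first inclusion follows from Theorem 3.2(i) under (a), and from Theorem 3.2(ii) and (1) under (c). The second follows from Theorem 3.2(ii) and (1). □

**Remark 3.1** The original proof uses ten lemmas of HZH (2.1–2.5, 2.7–2.10 and 3.1) and a lemma of Han et al. (2019). Its longest part is their Lemma 3.1 on the convergence of approximate level sets, which needs a separate quasiconvexity argument in case (c). We have kept two of its ideas: moving along a segment and, in Case 2 only, choosing a minimal solution below $x_n$.

The level-set lemma is no longer needed, and cases (a) and (b) use no existence result. In those cases, the closedness of $D_n$ and the upper semicontinuity of $F$ on $D_n$ can be omitted. In case (c), the quasiconvexity of $F$ on $D_n$ can be omitted.

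**Corollary 3.2** *Assume* (H). *Let $D$ be convex and let $F$ be strictly naturally quasi $C$-convex on $D$.*

(i) *We have $E_l(0,D)=W_l(0,D)$. If $\varepsilon_0=0$, then $\operatorname{Ls}E_l(\varepsilon_n,D_n)\subseteq E_l(0,D)$.*

(ii) *Under the remaining assumptions of Theorem 3.2, both $E_l(\varepsilon_n,D_n)$ and $W_l(\varepsilon_n,D_n)$ converge to $W_l(\varepsilon_0,D)$ in the Painlevé–Kuratowski sense.*

*Proof* If $x\in W_l(0,D)$, $y\in D$ and $y\preceq_0x$, then Lemmas 2.4 and 2.2(ii) force $y=x$. Thus $x\in E_l(0,D)$, and (1) gives the equality in (i). By (1) and Theorem 3.1,

$$\operatorname{Ls}E_l(\varepsilon_n,D_n)\subseteq\operatorname{Ls}W_l(\varepsilon_n,D_n)\subseteq W_l(\varepsilon_0,D).$$

This completes (i). Together with Theorem 3.2(ii) and (1), it also gives (ii). □

The equality in (i) is due to Han et al. (2019), and the inclusion is Theorem 3.3 of HZH. Their Remark 3.1 asks when $\operatorname{Ls}E_l(\varepsilon_n,D_n)\subseteq E_l(\varepsilon_0,D)$ holds for $\varepsilon_0>0$. Under the assumptions of (ii), it holds exactly when $E_l(\varepsilon_0,D)=W_l(\varepsilon_0,D)$.

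The following example illustrates the difference between the two cases in Theorem 3.2.

**Example 3.1** Let $X=Y=\mathbb R$, $C=[0,\infty)$, $e=1$ and $F(x)=\{x\}$. Take $D=[0,1]$ and $D_n=(0,1]$. Then (H) holds, and (2) holds with all the weight on the larger endpoint.

If $\varepsilon_n=\varepsilon_0=\frac12$, then

$$E_l(\varepsilon_0,D)=[0,\tfrac12),\qquad W_l(\varepsilon_0,D)=[0,\tfrac12],\qquad E_l(\varepsilon_n,D_n)=(0,\tfrac12].$$

So $E_l(\varepsilon_n,D_n)\xrightarrow{K}W_l(\varepsilon_0,D)$, although $D_n$ is not closed.

If $\varepsilon_n=\varepsilon_0=0$, then $E_l(0,D)=\{0\}$ but $E_l(0,D_n)=\emptyset$. Thus the closedness of $D_n$ cannot simply be dropped when $\varepsilon_0=0$.

## 4 Extended well-posedness

Extended well-posedness goes back to Zolezzi (1996). HZH formulated it for set optimization as follows.

**Definition 4.1** Problem (SOP) is *extended well-posed* with respect to $\{D_n\}$ if $E_l(0,D)\ne\emptyset$ and, whenever $\varepsilon_n\to0^+$ and $x_n\in E_l(\varepsilon_n,D_n)$, some subsequence satisfies $d(x_{n_k},E_l(0,D))\to0$. It is *weak extended well-posed* if the same holds with $W_l$ in place of $E_l$.

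**Theorem 4.1** *Assume* (H), *and let $\{D_n\}$ be eventually bounded. Then* (SOP) *is weak extended well-posed. If also $D$ is convex and $F$ is strictly naturally quasi $C$-convex on $D$, then* (SOP) *is extended well-posed.*

*Proof* The nonempty set $D=\operatorname{Li}D_n$ is closed and bounded. By Lemma 2.3 and (1), $\emptyset\ne E_l(0,D)\subseteq W_l(0,D)$. Let $\varepsilon_n\to0^+$ and $x_n\in W_l(\varepsilon_n,D_n)$. The bounded sequence $\{x_n\}$ has a convergent subsequence, whose limit lies in $W_l(0,D)$ by Theorem 3.1. This proves the first assertion. The second follows from the first, (1) and Corollary 3.2(i). □

This contains Theorem 4.1 and Corollary 4.1 of HZH. Combining it with Lemma 3.1 gives the next result.

**Corollary 4.1** *Assume* (H). *Let $D$ be compact and convex, let each $D_n$ be convex, and let $F$ be strictly naturally quasi $C$-convex on $D$. Then* (SOP) *is both extended well-posed and weak extended well-posed.*

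Theorem 4.2 of HZH reaches this conclusion under two further hypotheses: that $F$ is naturally quasi $C$-convex with nonempty compact values on each $D_n$, and that $W_l(\varepsilon,D_n)$ is connected for all $\varepsilon>0$ and all $n$. Neither is needed.
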